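# When Does an Event Query Say Nothing? Unavoidability and Equivalence of Subsequence-Queries over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsequence-queries with wildcards and gap-size constraints (swg-queries) are a formal model for discovering event queries from traces. We call such a query *unavoidable* if every sufficiently long trace matches it, so that its support in a sample of sufficiently long traces carries no information. We characterise the queries that are unavoidable over all finite alphabets and recognise them in polynomial time. In contrast, for every fixed finite alphabet with at least two types, unavoidability is EXPSPACE-complete when numbers are written in binary.

Under the same assumptions, containment and equivalence are EXPSPACE-complete as well. This holds even for two queries that consist of variables only and are identical except that one upper gap bound differs by one. For queries with identical windows and gap constraints, equivalence is known to be decidable in linear time. We also determine the exact complexity of the three problems for unary numbers, for finite windows, and for both restrictions together.

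**Keywords and phrases** event queries, gap constraints, unavoidable patterns, query containment, query equivalence

## 1 Introduction

Event query discovery starts from traces that led to a situation of interest, such as the failure of a job, and looks for a query that they have in common. Kleest-Meißner, Sattler, Schmid, Schweikardt and Weidlich [14] formalised this task by means of swg-queries. Such a query is a string of event types and variables, together with a window size and bounds on the gaps between consecutive symbols. Their algorithm finds a most specific query with sufficient support among those with prescribed length, window and gap constraints.

The experiments in [14] also produced descriptive queries that captured no situation of interest. This raises the question of when a match is evidence of anything at all. If there are only finitely many event types, a query may match for purely combinatorial reasons.

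**Example 1.1.** Suppose there are $k\ge2$ types, and let $q_d$ ask for two equal events with at most $d$ events between them. Every trace with more than $k$ events matches $q_{k-1}$, whereas no prefix of $(1\,2\cdots k)^\omega$ matches $q_{k-2}$. Moreover, $q_{k-1},q_k,q_{k+1},\dots$ are all equivalent, since a closest pair of equal events has a gap of at most $k-1$.

**Question 1.2.** Can we tell whether a query matches all sufficiently long traces? Can we tell whether tightening one of its gap bounds changes its meaning?

For queries with the same length, window and gap constraints, containment is characterised by homomorphisms, and equivalence is decidable in linear time [14, Theorem 2.3 and Corollary 2.7]. The characterisation fails for different parameters [14, Example 2.5]. Frochaux and Kleest-Meißner [10] extend it to richer queries with equal parameters and name containment for relaxed parameters as future work. We know of no complexity classification of that problem, and of no earlier study of unavoidable swg-queries. The universality and equivalence problems of Day et al. [6] are different, since they concern the gap-constrained subsequences of given strings. For the related temporal path queries, which have no variables, containment is decidable in logarithmic space [16].

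Unavoidability is a classical notion for patterns whose variables stand for words. Bean, Ehrenfeucht and McNulty [2] and Zimin [18] characterised the patterns that are unavoidable over all finite alphabets. For finite *sets* of partial words, deciding avoidability was shown to be NP-hard [4] and in PSPACE [3]. For Angluin's non-erasing patterns, inclusion is undecidable [13, 9], but equivalence is just equality up to renaming [1].

We answer Question 1.2 with the classification in Table 1. In particular, equivalence of swg-queries is as hard as containment, and a difference of one in a single gap bound suffices for this.

| Windows | Numbers | Unavoidability | Equivalence and containment |
|---|---|---|---|
| finite | unary | PSPACE | $\Pi_2^p$ |
| finite | binary | EXPSPACE | coNEXP |
| arbitrary | unary | coNEXP | coNEXP |
| arbitrary | binary | EXPSPACE | EXPSPACE |

**Table 1.** Each problem is complete for the class shown, over every fixed finite alphabet with at least two types.

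Our lower bounds follow the familiar plan of letting a query detect errors in an encoded computation [15]. This needs a disjunction of error conditions, but swg-queries have neither disjunction nor inequality. Reductions for pattern inclusion simulate disjunction with auxiliary material supplied by the other pattern [13]. For unavoidability there is no other pattern, and the whole trace is chosen by an adversary.

The main technical step is therefore a dichotomy. Every sufficiently long word either contains enough material to evaluate a Boolean circuit, or is so degenerate that our entire query matches in it.

Section 2 states the results and treats unavoidability over all alphabets. Section 3 proves the dichotomy, and Section 4 derives Table 1. We conclude in Section 5.

## 2 Traces, Queries and Unavoidability

Let $\Gamma$ be a finite set of *types* with $k:=|\Gamma|\ge2$. A *trace* is a non-empty finite word over $\Gamma$. Infinite words extend to the right, and *periodic* words are those of the form $u^\omega$. An *$n$-factor* is a factor of length $n$.

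Following [14], an *swg-query* $q=(s,w,c)$ consists of a non-empty string $s$ of variables and types, a window $w\in\mathbb N\cup\{\infty\}$, and constraints $(c_i^-,c_i^+)$ for $1\le i<|s|$, where $c_i^-\in\mathbb N$ and $c_i^-\le c_i^+\le\infty$. Its *minimal span* $|s|+\sum_i c_i^-$ must not exceed $w$.

A word $t$ *matches* $q$ if there is a *witness* $(\mu,e)$, where $\mu$ substitutes types for variables, $e$ is an increasing map from positions of $s$ to positions of $t$, and

- $t[e(i)]=\mu(s[i])$ for all $i$,
- the *span* $e(|s|)-e(1)+1$ is at most $w$,
- each *gap* $e(i+1)-e(i)-1$ lies between $c_i^-$ and $c_i^+$.

Otherwise $t$ *avoids* $q$. Containment and equivalence refer to the sets of matching traces over $\Gamma$. A query is *type-free* if $s$ contains only variables.

We write constraints into the query string. Thus $x\langle i,j\rangle y$ denotes the constraint $(i,j)$, juxtaposition $xy$ denotes $(0,0)$, and $x\,;y$ denotes $(0,\infty)$. The window is $\infty$ unless stated otherwise.

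A query is *unavoidable over $\Gamma$* if only finitely many traces over $\Gamma$ avoid it. By König's lemma, this holds if and only if every infinite word over $\Gamma$ matches it. An unavoidable query is type-free, since all constant infinite words must match it.

**Theorem 2.1.** *Fix a finite $\Gamma$ with $|\Gamma|\ge2$. Unavoidability, equivalence and containment of swg-queries over $\Gamma$ are complete for the classes in Table 1 under polynomial-time reductions. All lower bounds hold for type-free queries. Those for equivalence and containment hold even if the two queries are identical except that one upper gap bound differs by one.*

The proof occupies Sections 3 and 4. We first show that unavoidability is easy when it is required over all alphabets.

**Theorem 2.2.** *A type-free query $(s,w,c)$ is unavoidable over every finite alphabet if and only if*

1. *$w<\infty$ and no variable is repeated in $s$, or*
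2. *$w=\infty$ and there is a map $\eta$ from variables to integers such that $c_i^-\le\eta(s[i+1])-\eta(s[i])-1\le c_i^+$ whenever $c_i^+<\infty$.*

*This is decidable in polynomial time, also for binary numbers.*

**Proof.** Let $w<\infty$. Without repeated variables, every infinite word matches. With a repeated variable, $(1\,2\cdots w)^\omega$ avoids the query.

Let $w=\infty$, and suppose $\eta$ exists. Normalise it so that its minimum is $1$. Every infinite word over a finite alphabet contains some factor $f$ of length $\max\eta$ infinitely often. Put $\mu(x):=f[\eta(x)]$ and cut $s$ at its unbounded gaps. Each resulting piece embeds into $f$ via $i\mapsto\eta(s[i])$. Using occurrences of $f$ that are far enough apart gives a witness.

Conversely, let $p$ exceed $|s|$ plus the sum of all finite $c_i^+$. Take a witness $(\mu,e)$ in $(0\,1\cdots(p-1))^\omega$. For every bounded gap $i$, draw an arc from the variable $s[i]$ to the variable $s[i+1]$ with weight $e(i+1)-e(i)$. This weight is congruent to $\mu(s[i+1])-\mu(s[i])$ modulo $p$. Hence the signed weight of any simple cycle of the underlying multigraph is divisible by $p$. Its absolute value is less than $p$, so it is zero. The weights are therefore differences of an integer potential $\eta$, which satisfies condition 2.

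Condition 2 is a system of difference constraints and can be tested with the Bellman–Ford algorithm. ∎

## 3 Evaluating Circuits in Arbitrary Traces

From now on $\Gamma$ is fixed.

### 3.1 Atoms and Formulas

We use small queries, called *atoms*, as relation symbols. For $k\ge3$ there is one kind of atom:
$$E(x,y):=x\langle1,2k-4\rangle y.$$
For $k=2$ there are two kinds. Here $E(x,y)$ has the string $xxxxyyyy$ with constraint $(0,3)$ on every gap, and
$$T(x,y,z):=x\langle0,2\rangle y\langle0,2\rangle z.$$
Every match of an atom has span at most $\lambda:=\max(2k-2,29)$. A *loop* is a match of $E(x,x)$.

The *intended* tuples of $E$ are the pairs of distinct types. Those of $T$ are all triples except $(a,b,a)$ with $a\ne b$. A tuple of an atom *occurs* in a word if the atom matches with these values. A word is *sound* if only intended tuples occur in it, and *rich* if all intended tuples occur in it.

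A *formula* is a sequence of atoms joined by semicolons. On a list of distinguished variables, it *defines* the set of those tuples that extend to a substitution giving every atom an intended tuple. Each use of a formula has fresh auxiliary variables.

We need a particular formula $\mathrm{Eq}(z,x)$ for equality. For $k=2$, let
$$\mathrm{Eq}(z,x):=E(y,x)\,;\,T(y,x,z).$$
The first atom says $y\ne x$, and the second then says $z=x$.

For $k\ge3$, take variables $u_{j,p}$ for $0\le j\le k$ and $1\le p\le k$, with $u_{0,1}=z$ and $u_{k,1}=x$. For all $p\neq p'$, include the atoms
$$E(u_{k,p},u_{k,p'})\qquad\text{and}\qquad E(u_{j,p},u_{j+1,p'})\quad(0\le j<k).$$
With intended tuples, layer $k$ is a permutation of $\Gamma$ and each layer equals the next. Conversely, all such substitutions give only intended tuples. So this formula also defines equality. It is a product colouring gadget in the style of [12].

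A type $a$ is a *sink* of a word $P$ if the constant tuple $(a,\dots,a)$ of each kind of atom occurs in $P$ and, for every type $b$ of $P$, the assignment $z\mapsto b$, $x\mapsto a$ extends so that all atoms of $\mathrm{Eq}(z,x)$ receive tuples occurring in $P$.

**Lemma 3.1.** *Every periodic word $P$ is rich or has a sink.*

**Proof for $k=2$.** Suppose $bbb$ is not a factor for some type $b$, and let $a$ be the other type. Consecutive occurrences of $a$ have gaps of at most $2$. Hence $E(a,a)$ and $T(a,a,a)$ occur, and so does $T(a,a,b)$ if $b$ appears in $P$. Thus $a$ is a sink.

Otherwise both types have runs of length at least $3$, and all six intended triples are factors of $P$. If some $E(a,a)$ occurs, then $a$ is a sink.

So assume there is no loop. Then both types have runs of length at least $4$, since otherwise the other type would give a loop. For $a\ne b$, take such a run of $a$ and the first such run of $b$ after it. All $b$-runs between them have length at most $3$. The last four $a$'s before the long $b$-run, together with its first four $b$'s, match $E(a,b)$. Hence $P$ is rich.

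**Proof for $k\ge3$.** Put $d:=2k-3$. The atom $E$ relates positions at distances $2,\dots,d$.

Suppose $E(a,a)$ occurs. Regard the occurring tuples as arcs of a digraph on the types of $P$. Distances $2$ and $3$ are allowed and $P$ is periodic, so every type $b$ of $P$ has a path to $a$. Padding it with the loop gives a walk $b=b_0,\dots,b_k=a$. The substitution $u_{j,p}\mapsto b_j$ shows that $a$ is a sink.

Now suppose there is no loop, so that $P$ properly colours a distance graph in the sense of [7]. In an interval of at most $d+1=2k-2$ positions, each type appears at most twice, and two appearances must be adjacent.

Every type appears in $P$. Otherwise every interval of $2k-2$ positions would split into adjacent equal pairs, giving $P[1]=P[2]=P[3]$ and hence a loop.

Assume that $E(a,b)$ does not occur for some $a\ne b$. Renumber the positions so that $P[0]=a$. The $2k-4$ positions $2,\dots,d$ carry neither $a$ nor $b$. So each of the other $k-2$ types occupies two positions $j,j+1$ with $2\le j\le d-1$.

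For each such $j$, every position in $\{1,d+1,d+3\}$ has distance between $2$ and $d$ from $j$ or from $j+1$. These three positions therefore carry types from $\{a,b\}$. Their successive distances are $d$ and $2$, so they read $aba$ or $bab$. In both cases $E(a,b)$ occurs, a contradiction. Hence $P$ is rich. ∎

### 3.2 From Circuits to Formulas

The next lemma is standard in constraint satisfaction (see [11, 17]).

**Lemma 3.2.** *Every non-empty relation $R\subseteq\Gamma^m$ that is invariant under all permutations of $\Gamma$ is defined by a formula.*

**Proof.** Let $k\ge3$ and $R=\{r_1,\dots,r_n\}$. Consider the graph on $\Gamma^n$ in which two tuples are adjacent if they differ in every coordinate. Greenwell and Lovász [12] showed that its proper $\Gamma$-colourings are exactly the maps $\bar a\mapsto\tau(a_i)$, for a coordinate $i$ and a permutation $\tau$. Take a variable $y_{\bar a}$ for each vertex and an $E$-atom for each edge. Add $\mathrm{Eq}(x_j,y_{(r_1[j],\dots,r_n[j])})$ for $1\le j\le m$. On $x_1,\dots,x_m$, this defines the set of all $\tau(r_i)$, which is $R$.

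Let $k=2$. Then $E$ defines negation, and $E(y,y')\,;T(x,y',z)$ defines the not-all-equal relation $\mathrm{NAE}(x,y,z)$. Both $R$ and the intended tuples are invariant under swapping the types, so we may read the value of $x_1$ as "false". Write $R$ as a 3-CNF with auxiliary variables. Replace each clause $l_1\vee l_2\vee l_3$ by $\mathrm{NAE}(l_1,l_2,y)$ and $\mathrm{NAE}(\neg y,l_3,x_1)$, with $y$ fresh. ∎

A *test* on $\bar z=z_1,\dots,z_m$ is a nondeterministic Boolean circuit whose inputs are the truth values of the inequalities $z_i\ne z_j$. It thus accepts a set of tuples from $\Gamma^m$.

**Lemma 3.3.** *From a test one can compute in polynomial time a formula $\psi$ such that*

1. *$\psi$ defines on $\bar z$ the set of accepted tuples;*
2. *if $P$ has a sink, then every assignment of types of $P$ to $\bar z$ extends so that all atoms of $\psi$ receive tuples occurring in $P$.*

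**Proof.** Include $\mathrm{Eq}(z_i,z_i')$ for every $i$, and use $z_i$ nowhere else. Include $E(y_0,y_1)$, and let $y_0$ and $y_1$ represent false and true. Lemma 3.2 gives fixed formulas for the following two relations, both of which also require $y_0\neq y_1$:

- $o=y_1$ if $z\ne z'$, and $o=y_0$ otherwise;
- $x,x',o\in\{y_0,y_1\}$ and $o$ is the NAND of $x$ and $x'$.

Use them to compute the circuit's inputs from the $z_i'$ and to simulate its gates. Equate the output with $y_1$. This gives (1). For (2), map all variables outside the formulas $\mathrm{Eq}(z_i,z_i')$, as well as all $z_i'$, to the sink, and apply the definition of a sink. ∎

### 3.3 Workspaces

Let $\psi$ be as in Lemma 3.3, let $M$ be its number of atoms plus $4$, and let $\Lambda\ge\lambda$. Put
$$K:=\Lambda\cdot M^{k^\lambda}.$$
Since $k$ is fixed, $K$ is polynomial in $\Lambda$ and the size of the test.

A word is a *workspace* if every accepted tuple extends to a substitution with which $\psi$ matches in that word. A word is *degenerate* if it has a factor $G_1\cdots G_M$ such that

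- each $G_i$ has length at least $\Lambda$ and contains a loop, and
- every assignment of types of $G_1\cdots G_M$ to $\bar z$ extends to a substitution with which $\psi$ matches in $G_3\cdots G_{M-2}$.

**Theorem 3.4.** *Every word of length $K$ is a workspace or degenerate.*

**Proof.** Start with the whole word as $G$ and split it into $M$ parts of equal length. If some part has fewer distinct $\lambda$-factors than $G$, replace $G$ by that part and repeat. There are at most $k^\lambda-1$ replacements. We end with $G=G_1\cdots G_M$, where $|G_i|\ge\Lambda$ and every $G_i$ has the same $\lambda$-factors as $G$.

The first $\lambda$-factor of $G$ occurs inside $G_2$, say starting at position $p+1$ of $G$. The $\lambda$-factors of $P:=G[1..p]^\omega$ are those of $G[1..p+\lambda]$, and hence those of $G$. So the same tuples occur in $P$ and in each $G_i$.

Apply Lemma 3.1 to $P$, and match the $i$-th atom of $\psi$ inside $G_{i+2}$. If $P$ is rich, Lemma 3.3(1) shows that the word is a workspace. If $P$ has a sink, each $G_i$ contains a loop, and Lemma 3.3(2) shows that the word is degenerate. ∎

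## 4 The Complexity of Unavoidability, Equivalence and Containment

### 4.1 Systems and Their Encoding

All our reductions start from the following objects. A *system* has a set $\Sigma=\{0,1\}^n$ of *cells*, a set of *checkpoints* in $\Sigma$ given by a circuit, and relations $F_1,F_2\subseteq\Sigma^2$ given by nondeterministic circuits. It also has a set $J$ of distances. Either $J=\{N\}$ for a number $N\ge2$, and we call the system *rigid*, or $J=\{2,3,\dots\}$, and we put $N:=2$.

A word $\sigma_1\sigma_2\cdots$ of cells is *valid* if no $(\sigma_i,\sigma_{i+1})$ is in $F_1$ and no $(\sigma_i,\sigma_{i+j})$ with $j\in J$ is in $F_2$. A system is

- *positive with bound $W$* if it has an infinite valid word in which any $W$ consecutive cells include a checkpoint;
- *negative* if it has no infinite valid word and no valid word with checkpoints at two positions.

**Lemma 4.1.** *For each item below, a problem that is hard for the stated class has a polynomial-time reduction mapping yes-instances to positive systems and no-instances to negative systems, with the stated properties.*

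- (a) *PSPACE: the systems are rigid and $N$ is polynomially bounded.*
- (b) *EXPSPACE: the systems are rigid, with $N$ in binary.*
- (c) *NEXP: the systems are rigid, with $N$ in binary, and the reduction also outputs in binary a number $W$ that is a bound in the positive case.*
- (d) *NEXP: the systems are not rigid.*
- (e) *$\Sigma_2^p$: the systems are rigid, with $N=2$ and $W=1$.*

**Proof.** For (e), start from $\exists\bar y\,\forall\bar z\,\varphi(\bar y,\bar z)$. Cells are assignments to $\bar y$, and all of them are checkpoints. Let $F_2=\emptyset$, and let $(\sigma,\sigma')\in F_1$ if and only if $\exists\bar z\,\neg\varphi(\sigma,\bar z)$. If the sentence is true, some $\sigma^\omega$ is valid. Otherwise no word of length two is valid.

For the other items we use tilings [5, 8]. An instance consists of a set $\Theta$ of at least two tiles, relations $H,V\subseteq\Theta^2$, tiles $\theta_{\rm in},\theta_{\rm fin}$, and a width $m\ge2$. A tiling is a finite sequence of rows from $\Theta^m$ whose horizontal and vertical neighbours lie in $H$ and $V$, respectively. Its first row must begin with $\theta_{\rm in}$, and its last row must end with $\theta_{\rm fin}$. Existence of a tiling is PSPACE-complete for unary $m$ and EXPSPACE-complete for binary $m$. Existence of a tiling with exactly $m$ rows is NEXP-complete for binary $m$.

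Below, cells encode tuples. Every pair involving a bit string that encodes no admissible tuple belongs to $F_1$.

For (c) and (d), cells are triples $(i,j,\theta)$ with $0\le i,j<m$, where $\theta=\theta_{\rm in}$ at $(0,0)$ and $\theta=\theta_{\rm fin}$ at $(m-1,m-1)$. The latter cell is the checkpoint. Adjacent cells must follow the cyclic row-by-row order of coordinates and respect $H$ within a row. The relation $F_2$ consists of the pairs $((i,j,\theta),(i+1,j,\theta'))$ with $(\theta,\theta')\notin V$. Take $J=\{m\}$ for (c) and $J=\{2,3,\dots\}$ for (d). Repeating a square tiling gives a valid word with bound $W=m^2$. Conversely, an infinite valid word contains two checkpoints, and two successive checkpoints delimit a square tiling.

For (a) and (b), let $J=\{m\}$. Cells are tuples $(j,\theta,\delta,\gamma,f)$ consisting of a column $0\le j<m$, a tile, a digit $0\le\delta<|\Theta|$, a carry bit and a last-row bit. Checkpoints are the cells with $j=m-1$ and $f=1$, and they must have $\theta=\theta_{\rm fin}$. The outgoing carry $\gamma^+$ is $1$ exactly if $\gamma=1$ and $\delta=|\Theta|-1$. Marking the later cell by primes, we require the following.

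- For adjacent cells with $j<m-1$: $j'=j+1$, $(\theta,\theta')\in H$, $\gamma'=\gamma^+$ and $f'=f$.
- For adjacent cells with $j=m-1$: $j'=0$ and $\gamma'=1$. If $f=0$ then $\gamma^+=0$, and if $f=1$ then $\theta'=\theta_{\rm in}$.
- For cells at distance $m$ with $f=0$: $(\theta,\theta')\in V$ and $\delta'\equiv\delta+\gamma\pmod{|\Theta|}$.

The digits of a complete row form a counter, which increases without overflow after each row with $f=0$. Hence an infinite valid word has infinitely many checkpoints. Two successive checkpoints of a valid word delimit a tiling. Conversely, a shortest tiling has distinct rows, and thus at most $|\Theta|^m$ of them. Number its rows from $0$, set $f=1$ in the last one, and repeat it forever. ∎

We encode cells by run lengths. The *profile* of a word is the sequence of the lengths of its maximal runs. Let $(S,L):=(6,7)$ if $k=2$, and $(S,L):=(1,2)$ otherwise. With exponents denoting repetition, put
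$$\pi_0:=S\,L^{k+1},\qquad \pi_1:=L\,S\,L^k,\qquad \pi(b_1\cdots b_n):=L^{k+3}\,S\,L^k\,\pi_{b_1}\cdots\pi_{b_n}.$$
A word with profile $\pi(\sigma)$ is a *codeword* for $\sigma$. All codewords have the same length $r=O(n)$, and tests of polynomial size can recognise and decode them. A word is *cyclic* if its successive runs go through the types in a fixed cyclic order.

**Lemma 4.2.**

1. *In a concatenation of codewords, a codeword can start only at the positions $1,r+1,2r+1,\dots$*
2. *A cyclic word with profile $\pi(\sigma_1)\pi(\sigma_2)\cdots$ is sound.*
3. *A cyclic word with profile $(L+1)\,\pi(\sigma_1)\cdots\pi(\sigma_j)\,(L+1)$ has exactly two loops. Each spans one of the two outer runs.*

**Proof.** (1) Runs that merge at a boundary get length $2L$, so concatenation creates no new run of length $S$. In any occurrence of a codeword, the first run of length $S$ is preceded by $k+3$ longer runs. In the concatenation, this holds only for the first $S$-run of each codeword, since the others follow the previous $S$-run after at most $k+2$ longer runs. The first $S$-run has the same offset in all codewords, which proves the claim.

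(2) and (3). Let $k\ge3$. Two different runs of the same type are separated by at least $k-1$ consecutive runs, and among $k-1$ consecutive runs at most one has length $1$. So their positions have distance at least $2k-2$. A loop therefore lies within one run and needs three positions.

Let $k=2$. All runs have length at least $6$. So a loop lies within one run and needs eight positions. A match of $T(a,b,a)$ with $a\ne b$ would enclose a whole run in at most five positions, which is impossible. ∎

Let $u=u_1u_2$ with $|u_1|=|u_2|=|v|=r$. The pair $(u,v)$ is an *error* if one of the following holds:

- **(e1)** no factor of $u$ is a codeword;
- **(e2)** $u_1$ encodes some $\sigma$, and $u_2$ is no codeword or encodes a $\sigma'$ with $(\sigma,\sigma')\in F_1$;
- **(e3)** $u_1$ and $v$ encode cells $\sigma$ and $\sigma'$ with $(\sigma,\sigma')\in F_2$.

Errors are recognised by a test of polynomial size. A *probe* is a string of fresh variables with zero gaps. For probes $\bar u,\bar v$ of lengths $2r$ and $r$, we write $\bar u\star\bar v$, where $\star$ is $\langle(N-2)r,(N-2)r\rangle$ for rigid systems and $\langle0,\infty\rangle$ otherwise. Its minimal span is $h:=(N+1)r$. A word is *error-free* if no placement of $\bar u\star\bar v$ in it reads an error.

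**Lemma 4.3.**

1. *A concatenation of codewords for a valid word is error-free.*
2. *Suppose a codeword starts at position $i$ of an error-free word, and position $i+ar+h-1$ exists for some $a\ge0$. Then codewords start at $i,i+r,\dots,i+(a+1)r$, and the first $a+1$ of them encode a valid word.*

**Proof.** For (1), every factor of length $2r$ contains a codeword. Lemma 4.2(1) and validity exclude (e2) and (e3). For (2), place $\bar u$ successively at $i,i+r,\dots,i+ar$. The absence of (e2) yields the next codeword and excludes $F_1$. The absence of (e3) excludes $F_2$. ∎

### 4.2 Lower Bounds for Unavoidability

Given a system, let $\psi$ be the formula for the test that accepts exactly the errors $(\bar u,\bar v)$. Choose $K$ as in Section 3.3 for $\Lambda:=\max(\lambda,h)$, and define
$$q:=\bar u\star\bar v\;;\;\psi.$$
The window is $h+K$ if the system is rigid, and $\infty$ otherwise.

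**Theorem 4.4.** *If the system is positive, $q$ is avoidable. If it is negative, $q$ is unavoidable.*

**Proof.** In the positive case, take a cyclic encoding of an infinite valid word. It is sound, so by Lemma 3.3(1) the probes of any witness would read an error. By Lemma 4.3(1) there is none.

In the negative case, consider any infinite word. If it were error-free, it would contain a codeword by (e1), and Lemma 4.3(2) would give an infinite valid word. So some placement of $\bar u\star\bar v$ reads an error.

Apply Theorem 3.4 to the next $K$ positions. If they form a workspace, match $\psi$ there. If they form a degenerate word, place $\bar u\star\bar v$ in $G_1$ instead and match $\psi$ in $G_3\cdots G_{M-2}$. Both witnesses respect the window. ∎

The query is type-free and computable in polynomial time. Its finite numbers are polynomially bounded whenever $N$ is. Items (a), (b) and (d) of Lemma 4.1 therefore give all lower bounds for unavoidability in Table 1.

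**Remark 4.5.** Apply construction (b) with $\Theta=\{\theta_{\rm in},\theta_{\rm fin}\}$, $H=V=\{(\theta_{\rm in},\theta_{\rm in})\}$ and $m=2^j$. The system is negative, but it has a valid word with $2^m-1$ rows. Its cyclic encoding is sound and error-free. So, with binary numbers, there are unavoidable queries of size polynomial in $j$ that are avoided by traces longer than $2^{2^j}$.

### 4.3 Lower Bounds for Equivalence and Containment

A trace that separates two queries is finite, so we must force it to contain a computation from beginning to end. We cannot ask $\psi$ to guarantee this, because a matching trace need not be sound. Instead we mark both ends by loops and treat a wrong beginning or end as a further kind of error.

Extend each cell by a *phase* in $\{0,1,2,3\}$ and an unconstrained *flag* bit. In addition to the old constraints, adjacent cells must have equal phases, except that the phase may increase by one after a checkpoint. Codewords, errors, $r$ and $h$ now refer to this extended system.

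Let $g:=h+r=(N+2)r$. Take probes $\bar x,\bar y,\bar u,\bar u'$ of length $2r$, probes $\bar v,\bar v',\bar p,\bar p'$ of length $r$, and fresh variables $\alpha,\beta$. Define
$$q_d:=E(\alpha,\alpha)\langle0,g\rangle\bar x\;;\;\bar u\star\bar v\;;\;\bar p\langle0,d\rangle\bar p'\;;\;\psi\;;\;\bar u'\star\bar v'\;;\;\bar y\langle0,g\rangle E(\beta,\beta).$$
Here $\psi$ is the formula for the test on all probe variables that accepts exactly if one of the following holds:

- **(t1)** $\bar x$ contains no codeword of phase $0$;
- **(t2)** $\bar y$ contains no codeword of phase $2$;
- **(t3)** $(\bar u,\bar v)$ or $(\bar u',\bar v')$ is an error, or the system is not rigid and $(\bar u,\bar v')$ is an error;
- **(t4)** both $\bar p$ and $\bar p'$ encode flagged cells.

With minimal gaps, the probes need $2h+6r$ positions in total. Choose $K$ for $\Lambda:=\max(\lambda,2h+6r)$, put $R:=K+2h+6r+g$, and let $D$ be the least multiple of $r$ with $D\ge3R+3r$. For a bound $W$, put
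$$B:=2W+D/r+\lceil K/r\rceil+2N+10.$$
We compare $q_{D-1}$ and $q_D$. Their common window is either $\infty$ or, if $W$ is supplied, $Br+2(L+1)$. In both cases it is at least $K$, which is at least the minimal span. Clearly $q_{D-1}$ is contained in $q_D$.

**Theorem 4.6.** *If the system is positive with bound $W$, some trace matches $q_D$ but not $q_{D-1}$. If it is negative, the two queries are equivalent.*

**Proof.** *Positive systems.* Take the first $B$ cells of an infinite valid word with bound $W$. Start in phase $0$. Increase the phase after one checkpoint among the cells $N+4,\dots,N+3+W$, and again after one among the next $W$ cells. Then the first $N+4$ cells have phase $0$ and the last $N+4$ have phase $2$. Flag exactly the cells $N+4$ and $N+5+D/r$.

Let $t=AXA'$ be a cyclic word in which $X$ encodes these cells and $A,A'$ are runs of length $L+1$. Its length does not exceed the window.

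To match $q_D$, use the loops in $A$ and $A'$. Place $\bar x$ and $\bar u\star\bar v$ within the first $N+3$ cells, and $\bar p,\bar p'$ on the flagged cells. Their gap is $D$, and (t4) holds. The next $K$ positions contain no loop and hence form a workspace, in which we match $\psi$. The remaining probes fit into the last $N+3$ cells, which lie after this workspace.

Now suppose $t$ matches $q_{D-1}$. By Lemma 4.2(3), the outer atoms are matched on $A$ and $A'$, and everything else lies in $X$. Since $X$ is sound, the test accepts the probes. However, $\bar x$ lies in the first $g+2r=(N+4)r$ positions of $X$, and $\bar y$ lies in the last $(N+4)r$, so (t1) and (t2) fail. Condition (t3) fails because $X$ is error-free. Condition (t4) fails because, by Lemma 4.2(1), the only two flagged codewords have gap $D$. This is a contradiction.

*Negative systems.* Suppose $t$ matches $q_D$ but not $q_{D-1}$. Fix a witness, and let $X$ be the factor strictly between its two outer atoms. The gap between $\bar p$ and $\bar p'$ must be $D$, so $|X|\ge3R+3r$.

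No $K$-factor of $X$ is degenerate. Otherwise we could match $q_{D-1}$ inside it, as follows. Use loops in $G_1$ and $G_M$ for the outer atoms. With minimal gaps, place the probes to the left of $\psi$ directly after the first loop, and the other probes directly before the second. They lie in $G_1G_2$ and $G_{M-1}G_M$, so $\psi$ can be matched in $G_3\cdots G_{M-2}$.

Hence all $K$-factors of $X$ are workspaces. Keep the outer atoms where they are. Call a placement of the probes in $X$ *admissible* if it respects the order and gap constraints of $q_{D-1}$ and leaves at least $K$ positions between $\bar p'$ and $\bar u'$. An accepted admissible placement would extend to a witness for $q_{D-1}$ with unchanged span. So the test rejects all admissible placements.

Since $|X|\ge R$, there is an admissible placement with $\bar x$ at gap $g$ from the first loop, and one with $\bar y$ at gap $g$ from the second. By (t1) and (t2), codewords of phases $0$ and $2$ start at positions $i<j$ of $X$ with
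$$g<i\le g+r+1,\qquad |X|-g-2r<j\le|X|-g-r+1.$$

Let $Y$ be $X$ without its first and last $2r$ positions. We claim that $Y$ is error-free. Suppose a placement in $Y$ reads an error $(u,v)$. Removing $u$ and $v$ divides $X$ into three parts, one of which has length at least $R$. Place $\bar x$ and $\bar y$ at the two ends of $X$.

- If the right part is long, place $\bar u,\bar v$ on the error.
- If the left part is long, place $\bar u',\bar v'$ on the error.
- If the middle part is long, the system is not rigid, because $(N-2)r<R$. Place $\bar u$ on $u$ and $\bar v'$ on $v$.

In each case the long part has room for the remaining probes and for $K$ free positions between $\bar p'$ and $\bar u'$. This admissible placement satisfies (t3), which is impossible. The claim follows.

Let $a:=\lfloor(j-i)/r\rfloor$. We have $i>2r$ and $i+ar+h-1\le j+h-1\le|X|-2r$, so Lemma 4.3(2) applies in $Y$. Codewords start at $i,i+r,\dots,i+(a+1)r$, and together they cover the codeword at $j$. Lemma 4.2(1) gives $j=i+ar$. We obtain a valid word leading from phase $0$ to phase $2$. It contains two checkpoints, contradicting negativity. ∎

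The queries are type-free and computable in polynomial time. With finite windows, item (e) of Lemma 4.1 gives $\Pi_2^p$-hardness for unary numbers, and item (c) gives coNEXP-hardness for binary numbers. With window $\infty$, the queries do not depend on $W$. Then item (d) gives coNEXP-hardness for unary numbers, and item (b) gives EXPSPACE-hardness for binary numbers. Equivalence here amounts to containment of $q_D$ in $q_{D-1}$, so these bounds hold for both problems.

### 4.4 Upper Bounds

It suffices to treat containment and unavoidability. Matching is in NP. It can also be decided in time $k^{|s|}\cdot\mathrm{poly}(|q|,|t|)$, by trying all substitutions and start positions and using dynamic programming.

*Binary numbers.* A nondeterministic finite automaton for the matching traces guesses a substitution and stores the current query position, gap length and span. Counters without a finite upper bound are capped at their lower bound or omitted. The automaton has exponentially many states. Inclusion and co-finiteness for such automata are decidable in space polynomial in their size, so both problems are in EXPSPACE.

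*Finite windows.* A trace that matches $q$ and avoids $q'$ can be trimmed to the span of a witness, and hence to length at most the window $w$ of $q$. This puts containment in $\Pi_2^p$ for unary numbers and in coNEXP for binary numbers.

For unavoidability, take the graph on the words of length $w$ that avoid $q$, with an arc from $au$ to $ub$ for types $a,b$. The query is avoidable if and only if this graph has a cycle. For unary numbers this can be tested in polynomial space.

*Unary numbers and arbitrary windows.* Let $\nu$ be one plus the sum of all string lengths and finite numbers in the input. If a query has window $\infty$, cut it into *pieces* at its unbounded gaps. Otherwise it is a single piece. Each piece is matched within at most $\nu$ positions, and increasing the distances between pieces violates no constraint.

Let $t$ be a shortest trace matching $q$ and avoiding $q'$. A witness for $q$ spans all of $t$. Suppose one of its gaps is longer than $k^\nu+2\nu$. Within this gap, two equal $\nu$-factors start at positions $i<j\le i+k^\nu$. Deleting $t[i..j-1]$ gives a trace $t'$ that still matches $q$.

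The traces $t$ and $t'$ agree up to position $i+\nu-1$. A witness for $q'$ in $t'$ would thus give one in $t$: keep the pieces starting before $i$ and shift the others by $j-i$. So $t'$ avoids $q'$, contradicting minimality. Hence $t$ has at most exponential length, and containment is in coNEXP.

Finally, let an infinite word $t$ avoid $q$. Pass to a suffix in which every $\nu$-factor occurs infinitely often. Choose equal $\nu$-factors at positions $i<j\le i+k^\nu$, and let $u:=t[i..j-1]$. Every $\nu$-factor of $u^\omega$ occurs infinitely often in $t$. A witness in $u^\omega$ could be transferred to $t$ piece by piece, so $u^\omega$ avoids $q$.

Thus $q$ is avoidable if and only if it is avoided by some $u^\omega$ with $|u|\le k^\nu$. If such a word matches $q$, shifting by periods gives a witness that starts within the first period and has all gaps below $\nu+|u|$. We can therefore guess $u$ and test a prefix of exponential length. So unavoidability is in coNEXP, which completes the proof of Theorem 2.1. ∎

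## 5 Practical Considerations and Concluding Remarks

The restriction to equal parameters in the containment theory of [14] matters computationally. Over a fixed finite alphabet, allowing one binary gap bound to differ by one takes equivalence from linear time to EXPSPACE-completeness. The discovery algorithm of [14] is unaffected, since it never changes the parameters. The lower bounds do apply to any general method that removes equivalent queries across parameter choices, or that discards exactly the unavoidable queries.

Theorem 2.2 offers an efficient partial filter. Every query that satisfies its condition is unavoidable over the finite alphabet at hand, although the converse fails by Example 1.1.

Our hard instances use many repeated variables, and the degree of the reductions depends heavily on $k$. We have not determined the complexity for a bounded number of repeated variables, for queries with the same constraint on every gap, or for queries without local gap constraints.
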